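# An Optimal Two-Step Algorithm for Stationary Points of Monotone Mixed Variational Inequalities with a Smooth Strongly Quasiconvex Term

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study mixed variational inequalities on a bounded closed convex subset of a Hilbert space. The operator $T$ is monotone and $L$-Lipschitz, and the function $h$ is strongly quasiconvex with modulus $\gamma\le L$ and has an $L$-Lipschitz gradient. No condition links $T$ with $h$. We prove that stationary points exist, and we give a two-step algorithm which finds an $\varepsilon$-stationary point with $O((L/\gamma)\ln^2(1/\varepsilon))$ evaluations of $T$ and $\nabla h$, for small $\varepsilon$. In infinite dimension we prove a matching lower bound for deterministic algorithms, with $h$ an explicit quadratic fractional function. Hence no deterministic algorithm has a uniform linear rate on this class. When $h$ is a sum of $r\ge2$ such functions and only evaluations of $T$ are counted, the worst-case deterministic complexity is $\varepsilon^{1-r}$ up to logarithmic factors.

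**Keywords:** Mixed variational inequalities; Extragradient methods; Generalized convexity; Fractional programming; Oracle complexity.

## 1 Introduction

Let $K$ be a closed convex subset of a real Hilbert space $\mathcal H$. Given $T:K\to\mathcal H$ and $h:K\to\mathbb R$, the mixed variational inequality is the equilibrium problem
$$\text{find }\overline x\in K:\quad \langle T(\overline x),y-\overline x\rangle+h(y)-h(\overline x)\ge0,\ \ \forall\,y\in K. \tag{MVI}$$
Suppose that $T$ is monotone and that $T$ and $\nabla h$ are $L$-Lipschitz. If $h$ is strongly convex with modulus $\gamma$, the extragradient method [13] reaches accuracy $\varepsilon$ in $O((L/\gamma)\ln(1/\varepsilon))$ iterations [20], and this order is optimal [23].

Costs given by ratios are usually not convex. Iusem, Lara, Marcavillaca and Yen [11] showed that many of them are strongly quasiconvex, and proposed a linearly convergent two-step method for nonconvex equilibrium problems. They pointed to a conflict between $T$ and $h$ as the obstacle in (MVI), which may have no solution even on a compact set. Their hypotheses rule this conflict out: every function $h+\langle T(x),\cdot\rangle$ must be strongly quasiconvex, with a modulus more than twelve times the Lipschitz-type constant of the problem.

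Other approaches also need more than monotonicity of $T$ and strong quasiconvexity of $h$. The methods of [5, 10, 22] require the whole bifunction to be quasiconvex in its second argument, and that of [8] requires a prox-convex $h$ and a solvable problem. Results for nonmonotone variational inequalities such as [2, 6] rest on a Minty or weak Minty condition for $T+\nabla h$. Without any structure, the complexity is exponential in the dimension [9].

We ask what can be computed when the conflict is allowed, that is, when $T$ and $h$ satisfy only separate hypotheses. Since (MVI) may then be unsolvable, we consider its first-order form
$$\text{find }\overline x\in K:\quad \langle T(\overline x)+\nabla h(\overline x),y-\overline x\rangle\ge0,\ \ \forall\,y\in K. \tag{SP}$$
We call its solutions *stationary points*. For bounded $K$, we say that $x\in K$ is *$\varepsilon$-stationary* if
$$\operatorname{gap}(x):=\max_{y\in K}\langle T(x)+\nabla h(x),x-y\rangle\le\varepsilon .$$
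Our results are as follows. In all of them $K$ is bounded, $T$ is monotone and Lipschitz, the functions have Lipschitz gradients, and $\varepsilon$ is small.

- If $h$ is strongly quasiconvex, then (SP) is solvable and $O((L/\gamma)\ln^2(1/\varepsilon))$ evaluations of $T$ and $\nabla h$ suffice, in any dimension (Theorem 3.1 and Corollary 3.1).
- In infinite dimension, no deterministic algorithm improves the order of this bound, either in $L/\gamma$ or in $\varepsilon$ (Theorem 4.1). Passing from strong convexity to strong quasiconvexity therefore costs exactly one logarithmic factor.
- If $h$ is a convex function divided by a positive affine one, or a nonnegative convex function divided by a positive concave one, with denominator bounded away from zero, then $O(\varepsilon^{-1}\ln^2(1/\varepsilon))$ evaluations suffice (Corollary 4.1).
- If $h$ is a sum of $r\ge2$ strongly quasiconvex functions, then $O(\varepsilon^{1-r}\ln^r(1/\varepsilon))$ evaluations of $T$ suffice when other computations are not counted. Deterministic algorithms may need a constant times $\varepsilon^{1-r}$ (Theorem 4.2).

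Our algorithm bisects on the value of $h$. Parametric search is classical in fractional programming [3, 7]. The closest precedent known to us is the binary search of Adsul, Garg, Mehta, Sohoni and von Stengel [1] for rank-one bimatrix games, together with Mehta's hardness theorem for higher rank [15].

At each level we run an extragradient iteration whose predictor step selects the relative weight of $T$ and $\nabla h$. This may be seen as a continuous version of Polyak's switching rule [18], and it avoids projections onto sublevel sets. The lower bound places many chains of the classical type [16, 23] behind a binary search.

The paper is organized as follows. Section 2 collects preliminary facts. Section 3 presents and analyzes the algorithm. Section 4 treats fractional functions, the lower bounds and sums of several terms.

## 2 Preliminaries and Basic Definitions

We denote the projection onto $K$ by $P_K$. An operator $T$ is monotone on $K$ if $\langle T(x)-T(y),x-y\rangle\ge0$ for all $x,y\in K$. A function $h$ is strongly quasiconvex on $K$ with modulus $\gamma>0$ if, for all $x,y\in K$ and $\lambda\in[0,1]$,
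$$h(\lambda y+(1-\lambda)x)\le\max\{h(x),h(y)\}-\lambda(1-\lambda)\frac\gamma2\|x-y\|^2. \tag{2.1}$$
We call $h$ *$L$-smooth on $K$* if it is differentiable on an open set containing $K$ and $\nabla h$ is $L$-Lipschitz on $K$. Enlarging $L$ if necessary, we always assume that $\kappa:=L/\gamma\ge1$.

**Proposition 2.1.** ([11, Proposition 4.1]) *Let $\varphi$ be strongly convex on $K$ with modulus $\nu$, and let $0<g\le\overline g$ on $K$. Suppose that $g$ is affine, or that $\varphi\ge0$ and $g$ is concave. Then $\varphi/g$ is strongly quasiconvex on $K$ with modulus $\nu/\overline g$.*

Part (a) of the next lemma goes back to [21]. We also need the perturbed form (b).

**Lemma 2.1.** *Let $h$ be $L$-smooth and strongly quasiconvex on $K$ with modulus $\gamma$. Let $x,z\in K$ and $\delta\ge0$.*

(a) *If $h(z)\le h(x)$, then $\langle\nabla h(x),x-z\rangle\ge\frac\gamma2\|x-z\|^2$.*

(b) *If $h(z)\le h(x)+\delta$, then $\langle\nabla h(x),x-z\rangle\ge\frac\gamma4\|x-z\|^2-4\kappa\delta$.*

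*Proof.* Suppose that $h(z)\le h(x)+\delta$ and put $d=\|x-z\|$. For $\lambda\in\,]0,1]$, smoothness and (2.1) give
$$\lambda\langle\nabla h(x),z-x\rangle-\frac L2\lambda^2d^2\le h(x+\lambda(z-x))-h(x)\le\delta-\lambda(1-\lambda)\frac\gamma2d^2 .$$
Hence $\langle\nabla h(x),x-z\rangle\ge\frac12(\gamma-\lambda(\gamma+L))d^2-\delta/\lambda$. For (a), take $\delta=0$ and let $\lambda\to0$. For (b), take $\lambda=1/(4\kappa)$. □

The following estimate is the standard one for the extragradient step [13]. It does not use monotonicity.

**Lemma 2.2.** *Let $F:K\to\mathcal H$ be $L$-Lipschitz, $\beta=1/(2L)$, $x\in K$, $y=P_K(x-\beta F(x))$ and $x^+=P_K(x-\beta F(y))$. Then, for all $z\in K$,*
$$\|x^+-z\|^2\le\|x-z\|^2-\frac34\|x-y\|^2-\frac1L\langle F(y),y-z\rangle .$$

*Proof.* By the characterization of the projection $x^+$,
$$\begin{aligned}\|x^+-z\|^2&\le\|x-z\|^2-\|x-x^+\|^2-2\beta\langle F(y),x^+-z\rangle\\&=\|x-z\|^2-\|x-y\|^2-\|y-x^+\|^2-2\beta\langle F(y),y-z\rangle+2\langle x-\beta F(y)-y,x^+-y\rangle .\end{aligned}$$
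By that of $y$, the last term is at most $2\beta\langle F(x)-F(y),x^+-y\rangle\le\frac14\|x-y\|^2+\|x^+-y\|^2$. □

Finally, we recall the lower bound of Chen and Deng, which sharpens that of [9].

**Proposition 2.2.** ([4]) *For each $r\ge2$ there are $C_r,c_r>0$ with the following property for all sufficiently small $\varepsilon>0$. Suppose that a deterministic algorithm finds $x$ with $\|B(x)-x\|\le\varepsilon$ for every $C_r$-Lipschitz map $B:[0,1]^r\to[0,1]^r$, given by its values. Then it makes at least $c_r\varepsilon^{1-r}$ evaluations in the worst case.*

## 3 The Algorithm

Throughout this section we assume:

(B1) $K\subseteq\mathcal H$ is nonempty, closed and convex, with diameter at most $D$, where $D>0$.

(B2) $T$ is monotone and $L$-Lipschitz on $K$.

(B3) $h$ is $L$-smooth and strongly quasiconvex on $K$ with modulus $\gamma$.

We also fix $G\ge LD$ such that $\|T\|\le G$ and $\|\nabla h\|\le G$ on $K$.

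**Remark 3.1.** Every solution of (MVI) is stationary. By Lemma 2.1(a), the converse holds when the functions $h+\langle T(x),\cdot\rangle$ are strongly quasiconvex, as in [11]. In general, for $0<\beta\le1/L$, a point $x$ is stationary exactly when it minimizes $\langle T(x),\cdot\rangle+h+\frac1{2\beta}\|\cdot-x\|^2$ on $K$. This is the stopping test of the proximal methods in [10, 11].

Before stating the algorithm, we show that the conflict does occur under (B1)–(B3).

**Example 3.1.** Let $K$ be the unit disc of $\mathbb R^2$, and let
$$h(s,u)=\frac{s^2+u^2-12}{2+s},\qquad T(s,u)=\omega\,(u,-s)-\nabla h(0),$$
where $\omega$ exceeds the Lipschitz constant $L_h$ of $\nabla h$ on $K$. By Proposition 2.1, (B1)–(B3) hold. Put $F=T+\nabla h$. At a stationary point $x=(s,u)$, the vector $F(x)$ is orthogonal to $(u,-s)$. But $\langle F(x),(u,-s)\rangle\ge(\omega-L_h)\|x\|^2$, so $0$ is the only stationary point.

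Since $\nabla^2h(0)=\operatorname{diag}(-2,1)$, the origin solves neither (MVI) nor the Minty inequality $\langle F(y),y\rangle\ge0$, $y\in K$. Moreover, $F'(0)$ has trace $-1$ and determinant $\omega^2-2>0$. With a small step $\beta$, the extragradient map and the two-step map of [11] both have derivative $I-\beta F'(0)+O(\beta^2)$ at $0$. Thus the only stationary point repels both iterations.

For $\theta\in[0,1]$ and $x\in K$, define
$$F_\theta:=(1-\theta)T+\theta\nabla h,\qquad\Gamma(x,\theta):=\max_{y\in K}\langle F_\theta(x),x-y\rangle\ge0 .$$
The function $\Gamma$ is convex and $2GD$-Lipschitz in $\theta$. It is Lipschitz in $x$ with constant $G+LD\le2G$, and $\operatorname{gap}(x)=2\Gamma(x,\frac12)$.

We call a level $t\in\mathbb R$ *binding* if there are $x^*\in K$ and $\theta^*\in[\frac12,1]$ with
$$h(x^*)=t,\qquad\Gamma(x^*,\theta^*)=0. \tag{3.1}$$
Given $\varepsilon\in\,]0,GD]$, we set
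$$\beta=\frac1{2L},\qquad\delta=\frac{\gamma\varepsilon^2}{1152\,\kappa G^2},\qquad\sigma=\frac{\gamma\delta^2}{1024\,\kappa G^2},\qquad N=\Big\lceil8\kappa\ln\frac{32G^2D^2}{\delta^2}\Big\rceil .$$

---

**Algorithm 1** Weighted two-step method at level $t\in\mathbb R\cup\{-\infty\}$

**Step 0.** Take $x^0\in K$ and $k:=0$.

**Step 1.** Find $\theta_k\in[0,1]$ such that $y^k:=P_K(x^k-\beta F_{\theta_k}(x^k))$ satisfies
$$\theta_k<1\ \Longrightarrow\ h(y^k)\le t,\qquad\qquad\theta_k>0\ \Longrightarrow\ h(y^k)\ge t-\sigma. \tag{3.2}$$

**Step 2.** Compute $x^{k+1}:=P_K(x^k-\beta F_{\theta_k}(y^k))$.

**Step 3.** Increase $k$ by one. If $k=N$, return $x^N$. Otherwise go to Step 1.

---

**Algorithm 2** Level search

**Step 0.** Let $\overline x$ be the output of Algorithm 1 at level $-\infty$, and put $b:=h(\overline x)+2GD$.

**Step 1.** If $b-h(\overline x)\le4\delta$, return $\overline x$. Otherwise let $x$ be the output of Algorithm 1 at level $t:=\frac12(h(\overline x)+b)$.

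**Step 2.** Find $\theta$ which minimizes $\Gamma(x,\cdot)$ on $[\frac12,1]$ up to an error $\delta/2$. If $|h(x)-t|\le\delta$ and $\Gamma(x,\theta)\le\delta$, set $\overline x:=x$. Otherwise set $b:=t$. Go to Step 1.

---

**Remark 3.2.** Step 1 of Algorithm 1 is well defined and uses $T$ and $\nabla h$ only at $x^k$. Indeed, $\psi(\theta):=h(P_K(x^k-\beta F_\theta(x^k)))$ is Lipschitz with constant $G^2/L$. If $\psi(0)\le t$, take $\theta_k=0$. If $\psi(1)\ge t-\sigma$, take $\theta_k=1$. Otherwise, bisection finds $\theta_k$ with $\psi(\theta_k)\in[t-\sigma,t]$ in $O(\ln(G^2/(L\sigma)))$ steps.

The weights $\theta_k$ need not converge. What matters is that, at a binding level, every weight allowed by (3.2) moves the iterates towards the same point.

**Proposition 3.1.** *Suppose that $t$ is binding and $x^*$ satisfies (3.1), or that $t=-\infty$ and $x^*$ minimizes $h$ on $K$. Then the iterates of Algorithm 1 satisfy*
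$$\|x^{k+1}-x^*\|^2\le\Big(1-\frac1{8\kappa}\Big)\|x^k-x^*\|^2+\frac{4\sigma}\gamma. \tag{3.3}$$
*In particular, $\|x^N-x^*\|\le\delta/(4G)$.*

*Proof.* Write $y=y^k$ and $d=\|y-x^*\|$. If $\theta_k>0$, then $h(x^*)\le h(y)+\sigma$, and Lemma 2.1(b) gives
$$\langle\nabla h(y),y-x^*\rangle\ge\frac\gamma4d^2-4\kappa\sigma. \tag{3.4}$$
If $\theta_k<1$, then $t$ is finite and $h(y)\le h(x^*)$. By (3.1) and Lemma 2.1(a),
$$(1-\theta^*)\langle T(x^*),y-x^*\rangle\ge\theta^*\langle\nabla h(x^*),x^*-y\rangle\ge\theta^*\frac\gamma2d^2 .$$
When $\theta^*=1$ this forces $d=0$. Otherwise $\theta^*/(1-\theta^*)\ge1$. In both cases, by monotonicity,
$$\langle T(y),y-x^*\rangle\ge\langle T(x^*),y-x^*\rangle\ge\frac\gamma2d^2. \tag{3.5}$$
Each of (3.4) and (3.5) holds whenever its weight in $F_{\theta_k}$ is positive. Therefore $\langle F_{\theta_k}(y),y-x^*\rangle\ge\frac\gamma4d^2-4\kappa\sigma$, and Lemma 2.2 yields
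$$\|x^{k+1}-x^*\|^2\le\|x^k-x^*\|^2-\frac34\|x^k-y\|^2-\frac{d^2}{4\kappa}+\frac{4\sigma}\gamma .$$
Since $\|x^k-x^*\|^2\le2\|x^k-y\|^2+2d^2$, we obtain (3.3). Iterating it,
$$\|x^N-x^*\|^2\le e^{-N/(8\kappa)}D^2+\frac{32\kappa\sigma}\gamma\le\frac{\delta^2}{16G^2}.\qquad\square$$

We make no claim about Algorithm 1 at the other levels. For them we only need an existence statement.

**Proposition 3.2.** *Suppose that $b$ is not binding and that $S:=\{y\in K:h(y)\le b\}$ is nonempty. Then there are $z\in S$ and $\theta'\in[0,\frac12[$ such that*
$$\Gamma(z,\theta')=0\qquad\text{and}\qquad\langle T(z),y-z\rangle\ge0,\ \ \forall\,y\in S. \tag{3.6}$$

*Proof.* The set $S$ is closed, convex and bounded, and $T$ is monotone and continuous. Hence some $z\in S$ satisfies the inequality in (3.6) [12, Chapter III].

If $h(z)<b$, then $S$ contains an initial piece of every segment $[z,y]$ with $y\in K$. So $\Gamma(z,0)=0$.

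Suppose that $h(z)=b$. Then $S$ contains such a piece whenever $\langle\nabla h(z),y-z\rangle<0$. Consequently, the convex set
$$\{(\langle T(z),y-z\rangle,\ \langle\nabla h(z),y-z\rangle):y\in K\}\subseteq\mathbb R^2$$
does not meet the open negative quadrant. Separating the two sets gives $\theta'\in[0,1]$ with $\Gamma(z,\theta')=0$. As $b$ is not binding, $\theta'<\frac12$. □

We can now prove the main upper bound.

**Theorem 3.1.** *Suppose that (B1)–(B3) hold. Let $\varepsilon\in\,]0,GD]$ and $\Lambda:=\ln(2G^2/(\gamma\varepsilon))$. Then Algorithm 2 returns $\overline x\in K$ with $\operatorname{gap}(\overline x)\le\varepsilon$ after*
$$O(\kappa\Lambda^2)$$
*evaluations of $T$ and $\nabla h$. It also uses $O(\kappa\Lambda^3)$ values of $h$, projections onto $K$ and linear minimizations over $K$. The implied constants are absolute.*

*Proof.* We claim that, whenever Step 1 of Algorithm 2 is reached,
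$$h(\overline x)<b,\qquad b\text{ is not binding},\qquad\Gamma(\overline x,\overline\theta)\le\delta\ \text{ for some }\overline\theta\in[\tfrac12,1]. \tag{3.7}$$

The function $h$ is weakly lower semicontinuous on the weakly compact set $K$, so it has a minimizer $x^*$, and $\Gamma(x^*,1)=0$. By Proposition 3.1, the initial $\overline x$ satisfies $\Gamma(\overline x,1)\le\delta/2$. The initial $b$ exceeds $\sup_Kh$, so it is not binding. Thus (3.7) holds at the start.

Consider a round with $w:=b-h(\overline x)>4\delta$. If $t$ is binding, Proposition 3.1 gives $|h(x)-t|\le\delta/4$ and $\Gamma(x,\theta^*)\le\delta/2$, so the test of Step 2 succeeds. Hence a failed test shows that $t$ is not binding; it preserves (3.7) and halves $w$. A successful test gives $0<w/2-\delta\le b-h(x)\le w/2+\delta<3w/4$, and also preserves (3.7). This proves the claim, and shows that there are $O(\ln(GD/\delta))$ rounds.

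At termination, take $z$ and $\theta'$ from Proposition 3.2. Since $h(\overline x)<b$,
$$\langle T(\overline x),\overline x-z\rangle\ge\langle T(z),\overline x-z\rangle\ge0 .$$
Together with $\Gamma(\overline x,\overline\theta)\le\delta$ and $\overline\theta\ge\frac12$, this gives $\langle\nabla h(\overline x),\overline x-z\rangle\le2\delta$. On the other hand, $h(z)\le b\le h(\overline x)+4\delta$. By Lemma 2.1(b),
$$\frac\gamma4\|\overline x-z\|^2\le2\delta+16\kappa\delta\le18\kappa\delta,$$
that is, $\|\overline x-z\|\le\varepsilon/(4G)$. It follows that $\Gamma(\overline x,\theta')\le\varepsilon/2$. Also $\Gamma(\overline x,\overline\theta)\le\delta\le\varepsilon/2$, because $\gamma\varepsilon\le LGD\le G^2$. Since $\theta'<\frac12\le\overline\theta$ and $\Gamma(\overline x,\cdot)$ is convex, $\operatorname{gap}(\overline x)=2\Gamma(\overline x,\frac12)\le\varepsilon$.

Finally, $G^2/(\gamma\varepsilon)\ge\kappa GD/\varepsilon\ge\kappa$. Hence $\ln(GD/\delta)$ and $\ln(G^2/(L\sigma))$ are $O(\Lambda)$. There are thus $O(\Lambda)$ calls to Algorithm 1, each with $2N=O(\kappa\Lambda)$ evaluations of $T$ and $\nabla h$. Step 2 of Algorithm 2 needs one more evaluation of each and a one-dimensional convex search with $O(\Lambda)$ linear minimizations. Remark 3.2 gives the remaining count. □

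As a consequence, we obtain existence and strong convergence to the solution set without compactness of $K$.

**Corollary 3.1.** *Under (B1)–(B3), the set $Z$ of stationary points is nonempty and norm compact. Moreover, $\operatorname{dist}(x_n,Z)\to0$ whenever $x_n\in K$ and $\operatorname{gap}(x_n)\to0$.*

*Proof.* For $x,x'\in K$, Lemma 2.1 and the monotonicity of $T$ give
$$\frac\gamma2\|x-x'\|^2-4\kappa|h(x)-h(x')|\le\langle\nabla h(x)-\nabla h(x'),x-x'\rangle\le\operatorname{gap}(x)+\operatorname{gap}(x').$$
If $\operatorname{gap}(x_n)\to0$, then every subsequence along which the bounded sequence $h(x_n)$ converges is Cauchy. Its limit lies in $Z$, because the gap is continuous. Theorem 3.1 provides a sequence with $\operatorname{gap}(x_n)\to0$, and all the assertions follow. □

## 4 Applications and Lower Bounds

### 4.1 Fractional Programming

By Proposition 2.1, Theorem 3.1 applies directly to smooth ratios with a strongly convex numerator. Regularizing the numerator extends it to the convex case.

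**Corollary 4.1.** *Suppose that (B1) and (B2) hold. Let $h=\varphi/g$, where $\varphi$ and $g$ have Lipschitz gradients on $K$, $\varphi$ is convex and $\inf_Kg>0$. Assume that $g$ is affine, or that $\varphi\ge0$ and $g$ is concave. Then an $\varepsilon$-stationary point can be computed with $O(\varepsilon^{-1}\ln^2(1/\varepsilon))$ evaluations of $T$, $\nabla\varphi$ and $\nabla g$, as $\varepsilon\to0$.*

*Proof.* Fix $x^0\in K$. For $\nu\in\,]0,1]$, put $h_\nu:=(\varphi+\frac\nu2\|\cdot-x^0\|^2)/g$. By Proposition 2.1, $h_\nu$ is strongly quasiconvex with modulus $\nu/\sup_Kg$. Its gradient is bounded and Lipschitz on $K$, uniformly in $\nu$, and $\|\nabla h_\nu-\nabla h\|\le C\nu$ on $K$ for some constant $C>0$. Apply Theorem 3.1 to $h_\nu$, with $\nu=\varepsilon/(2CD)$ and accuracy $\varepsilon/2$. □

**Remark 4.1.** For deterministic methods in high dimension, order $1/\varepsilon$ is necessary already when $h=0$ [17]. Corollary 4.1 covers the nonconvex-concave problem
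$$\min_{\xi\in X}\max_{\zeta\in Y}\ \frac{\varphi(\xi)}{g(\xi)}+\Psi(\xi,\zeta),$$
with $\Psi$ smooth and convex-concave: take $K=X\times Y$ and $T=(\nabla_\xi\Psi,-\nabla_\zeta\Psi)$. For general nonconvex-concave problems, the bound of [14] for first-order stationarity is $\varepsilon^{-5/2}$ up to logarithms.

### 4.2 Optimality of the Algorithm

In the rest of the paper, an algorithm knows $K$ and $h$ completely. It accesses $T$ through its values at adaptively chosen points of $K$, and only these evaluations are counted.

**Theorem 4.1.** *There is an absolute constant $c>0$ with the following property. Let $\mathcal H=\mathbb R\times\mathcal H'$ be infinite dimensional, $L\ge134$, $0<\varepsilon\le L^{-8}$, and*
$$h(s,u)=\frac{s^2+\|u\|^2-57}{1+s}.$$
*There is a set $K$, depending on $L$ and $\varepsilon$, such that (B1) and (B3) hold with $D=2$ and $\gamma=1$, and $\|\nabla h\|\le2L$ on $K$. Every deterministic algorithm which finds an $\varepsilon$-stationary point on $K$ for all $T$ satisfying (B2) and $\|T\|\le2L$ makes at least*
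$$c\,L\ln^2(1/\varepsilon)$$
*evaluations of $T$ in the worst case.*

On this class $\kappa=L$ and $\Lambda=\ln(8L^2/\varepsilon)\le2\ln(1/\varepsilon)$. So Theorems 3.1 and 4.1 agree up to an absolute factor.

*Proof.* Put
$$\ell=\lfloor L/134\rfloor,\qquad q=\lfloor\tfrac1{16}\log_2(1/\varepsilon)\rfloor\ge3,\qquad M=2^q,\qquad m=\ell q,\qquad\rho=\frac1{6M\ell},$$
and $K=[0,1]\times\{u\in\mathcal H':\|u\|\le\rho\}$. We show that $qm/2=\ell q^2/2$ evaluations are needed. The instances hide one of $M$ intervals, and each comparison in the search for it costs about $m$ evaluations.

*(i) The instances.* Take orthonormal vectors $e_{i,n}\in\mathcal H'$, for $0\le i\le M$ and $1\le n\le m$, and an index $j\in\{0,\dots,M-1\}$. Let $\omega_i=-1$ for $i\le j$ and $\omega_i=1$ for $i>j$. Define
$$\chi_i(s)=\max\{0,1-|Ms-i|\},\qquad J_iu=\sum_{n=1}^{m-1}\big(\langle u,e_{i,n+1}\rangle e_{i,n}-\langle u,e_{i,n}\rangle e_{i,n+1}\big).$$
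Each $J_i$ is skew-adjoint, with $\|J_i\|\le2$. On $[0,1]$, the $\chi_i$ sum to one, at most two of them are nonzero at any point, and $\sum_i|\chi_i(s)-\chi_i(s')|\le2M|s-s'|$. Set
$$\phi(s,u)=\sum_i\omega_i\chi_i(s)|\langle u,e_{i,m}\rangle|,\qquad R(s,u)=u+\sum_i\chi_i(s)(\ell J_iu-\rho e_{i,1}),$$
$$F=(\phi,5R),\qquad T=F-\nabla h .$$

*(ii) The instances are admissible.* By Proposition 2.1, $h$ has modulus $1$ on $K$. Since $h=s-1+(\|u\|^2-56)/(1+s)$, its second derivative in the direction $(\tau,v)$ is
$$\frac2{1+s}\Big\|v-\frac{\tau u}{1+s}\Big\|^2-\frac{112\,\tau^2}{(1+s)^3}\ \in\ \big[-112\tau^2,\ 4\|v\|^2-10\tau^2\big]. \tag{4.1}$$
So $h$ is $112$-smooth on $K$. Also $\|\nabla h\|\le59$ there.

By the choice of $\rho$, both $\phi$ and $R$ are $1$-Lipschitz in $s$ on $K$. In $u$, their Lipschitz constants are at most $1$ and $3\ell$, respectively. Hence $F$ is $22\ell$-Lipschitz, and $T$ is Lipschitz with constant $22\ell+112\le L$. Moreover, $\|F\|\le21\ell\rho\le1$, so $\|T\|\le2L$.

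If $x,x'\in K$ and $x-x'=(\tau,v)$, the skew-adjointness of the $J_i$ gives
$$\langle F(x)-F(x'),x-x'\rangle\ge5\|v\|^2-6|\tau|\|v\|-\tau^2\ge4\|v\|^2-10\tau^2 .$$
Comparing with (4.1), we see that $T$ is monotone.

*(iii) An $\varepsilon$-stationary point determines $j$.* Put $\nu=1/(24\ell^2M^4)$. Since $M^8\le\varepsilon^{-1/2}$ and $2304\,\ell^4\le L^4\le\varepsilon^{-1/2}$, we have $\varepsilon\le\nu^2/4$.

Let $\operatorname{gap}(s,u)\le\varepsilon$. The linear part of $R(s,\cdot)$ is the identity plus a skew-adjoint operator. So $R(s,\cdot)$ has a unique zero $u_s$, and $\|u_s\|\le\rho$. Testing the gap with $(s,u_s)$ gives $5\|u-u_s\|^2\le\varepsilon$, whence $\|u-u_s\|\le\nu/2$.

Choose $i$ with $\chi_i(s)\ge\frac12$. Put $\lambda=\ell\chi_i(s)$, $c_n=\langle u_s,e_{i,n}\rangle$ and $c_{m+1}=0$. The equation $R(s,u_s)=0$ implies
$$c_1+\lambda c_2=\rho\chi_i(s),\qquad c_{n-1}=c_{n+1}+c_n/\lambda\quad(2\le n\le m).$$
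By backward induction, $|c_n|\le(1+2/\ell)^{m-n}|c_m|\le e^{2q}|c_m|\le M^3|c_m|$. The first equation then gives $\rho/2\le2\ell M^3|c_m|$, that is, $|c_m|\ge\nu$. Consequently,
$$\chi_i(s)|\langle u,e_{i,m}\rangle|\ge\nu/4 .$$

If $s\le j/M$, every term of $\phi(s,u)$ is nonpositive, so $\phi(s,u)\le-\nu/4$. Testing with $(1,u)$ gives $\operatorname{gap}(s,u)\ge\nu/(4M)>\varepsilon$, a contradiction. If $s\ge(j+1)/M$, testing with $(0,u)$ gives the same contradiction. Therefore
$$j/M<s<(j+1)/M. \tag{4.2}$$

*(iv) The adversary.* Say that a query $(s,u)$ *visits* $i$ if $\chi_i(s)>0$. A query visits at most two indices, and the other indices do not affect its answer.

At the $n$-th visit to $i$, for $n\le m$, choose the unit vector $e_{i,n}$ orthogonal to all vectors already chosen and to the $u$-components of all queries so far, including the current one. Vectors chosen later will also be orthogonal to the current $u$, so $\langle u,e_{i,n'}\rangle=0$ for all $n'\ge n$. Thus the contribution of $i$ to $R$ is determined by $e_{i,1},\dots,e_{i,n}$, and its contribution to $\phi$ is zero.

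At the $(m+1)$-st visit to $i$, fix $\omega_i$ so that at least half of the values of $j$ which were still possible remain possible. When the process ends, choose the remaining vectors orthonormal, and orthogonal to the chosen ones and to all queries. At every stage, the answers given are those of an admissible instance.

Suppose that the algorithm stops after fewer than $qm/2$ queries. Then fewer than $q$ signs have been fixed, so at least two of the $2^q$ values of $j$ are consistent with all the answers. The algorithm has the same output on the two corresponding instances. By (4.2), it fails on one of them. □

**Remark 4.2.** Theorem 4.1 is consistent with the linear rate in [11], whose hypotheses exclude these instances. It shows that a uniform linear rate requires some hypothesis beyond (B1)–(B3), whichever deterministic method is used.

### 4.3 Sums of Ratios

A sum of strongly quasiconvex functions need not be quasiconvex, and the complexity changes sharply when a second term is added. For the upper bound, we show that each term becomes convex after an explicit transformation. Convexification of $C^2$ pseudoconvex functions is classical (see [19]). We need a quantitative version which assumes only a Lipschitz gradient.

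**Proposition 4.1.** *Suppose that (B1) and (B3) hold, and let $G\ge LD$ bound $\|\nabla h\|$ on $K$. Let $a$ minimize $h$ on $K$, and put*
$$\mu=\frac\gamma{32\kappa},\qquad p=1+2048\kappa^4,\qquad\overline h=h-h(a)-\frac\mu2\|\cdot-a\|^2 .$$
*Then $\overline h\ge\frac\gamma8\|\cdot-a\|^2$ on $K$. The function $U:=\overline h^{\,p}/p$ is convex on $K$, and for all $x,y\in K$,*
$$\langle\nabla U(y)-\nabla U(x),y-x\rangle\ge\frac\gamma{16G}\|y-x\|\,|\langle\nabla U(x),y-x\rangle|. \tag{4.3}$$

*Proof.* Integrating Lemma 2.1(a) along $[a,x]$ gives $h(x)-h(a)\ge\frac\gamma4\|x-a\|^2$. This proves the first assertion.

Fix $x\ne y$ in $K$, and put $d=\|y-x\|$ and $e=(y-x)/d$. Restrict all functions to $\Delta=\operatorname{conv}\{a,x,y\}$, which has dimension one or two. By Rademacher's theorem, the restriction of $h$ is twice differentiable at almost every point $z\ne a$ of the relative interior of $\Delta$. Let $g$ and $H$ be its gradient and Hessian at such a point. By Lemma 2.1(a) and smoothness,
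$$\|z-a\|\le\frac{2\|g\|}\gamma,\qquad\overline h(z)\le\|g\|\|z-a\|+\frac L2\|z-a\|^2\le\frac{4\kappa}\gamma\|g\|^2. \tag{4.4}$$
For a direction $v\perp g$ parallel to $\Delta$, apply (2.1) to $z\pm\tau v$ with $\lambda=\frac12$ and let $\tau\to0$. This gives $\langle Hv,v\rangle\ge\gamma\|v\|^2$. Writing $e=v+\alpha g/\|g\|$ with $v\perp g$, we obtain $\langle He,e\rangle\ge\gamma-4L|\alpha|$.

The second derivative of $U$ at $z$ in the direction $e$ equals $\overline h(z)^{p-1}E$, where
$$E=\langle He,e\rangle-\mu+(p-1)\frac{\langle g-\mu(z-a),e\rangle^2}{\overline h(z)} .$$
If $|\alpha|\le1/(8\kappa)$, then $E\ge\gamma/2-\mu\ge\gamma/4$. Otherwise, (4.4) gives $|\langle g-\mu(z-a),e\rangle|\ge\|g\|/(16\kappa)$, so the last term of $E$ is at least $(p-1)\gamma/(1024\kappa^3)=2L$. Then $E\ge L-\mu\ge\gamma/4$ again.

Since $\|\nabla\overline h\|\le2G$, it follows that $\partial_e^2U\ge c_0|\partial_eU|$ almost everywhere on $\Delta$, with $c_0=\gamma/(8G)$. By Fubini's theorem, this inequality can be integrated along almost every line parallel to $e$. By continuity of $\nabla U$, the integrated form holds on every segment of $\Delta$ parallel to $e$. Hence $\psi(\tau)=U(x+\tau e)$ is convex on $[0,d]$, and
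$$\psi'(d)-\psi'(0)\ge c_0\int_0^d|\psi'|\ge c_0d\,\big(|\psi'(0)|-(\psi'(d)-\psi'(0))\big).$$
As $c_0d\le1$, we get $\psi'(d)-\psi'(0)\ge\frac12c_0d\,|\psi'(0)|$, which is (4.3). □

**Theorem 4.2.** *Let $r\ge2$. Suppose that (B1) and (B2) hold and that $h=h_1+\dots+h_r$, where each $h_i$ is known and satisfies (B3). Let $G\ge LD$ bound $\|T\|$ and every $\|\nabla h_i\|$ on $K$.*

(a) *An $\varepsilon$-stationary point can be determined from $O(\varepsilon^{1-r}\ln^r(1/\varepsilon))$ evaluations of $T$, as $\varepsilon\to0$. The constant depends only on $r,L,\gamma,G,D$.*

(b) *There are a cube $K\subseteq\mathbb R^r$, fixed quadratic fractional functions $h_1,\dots,h_r$ and fixed $L,G$ for which every deterministic algorithm needs at least $c_r\varepsilon^{1-r}$ evaluations of $T$ in the worst case, for all sufficiently small $\varepsilon$.*

*Proof.* (a): Below, $C$ denotes constants which depend only on $r,L,\gamma,G,D$. Take $a_i,\overline h_i,U_i$ from Proposition 4.1. The operator $\overline T=T+\mu\sum_i(\cdot-a_i)$ is Lipschitz and strongly monotone with modulus $\mu$, and
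$$T+\nabla h=\overline T+\sum_i\nabla\overline h_i .$$
With $\tau=\mu/(L+r\mu)^2$, the map $A:=I-\tau\overline T$ is a contraction.

For $v\in\mathbb R^r$, put $w_i=e^{-(p-1)v_i}$ and $W_v=\sum_iw_iU_i$, and define
$$\Pi_v(z)=\operatorname*{argmin}_{y\in K}\Big\{W_v(y)+\frac1{2\tau}\|y-z\|^2\Big\}.$$
Since $W_v$ is convex, $\Pi_v(z)$ is nonexpansive in $z$ and continuous in $(v,z)$. The contraction $\Pi_v\circ A$ has a unique fixed point $x(v)$, which solves the variational inequality for $\overline T+\nabla W_v$ on $K$.

Let $x=x(v)$, $y=x(v')$ and $d=\|x-y\|$, and let $w_i'$ be the weights of $v'$. Adding the two variational inequalities and using (4.3),
$$0\ge\mu d^2+\sum_iw_i'\,|\langle\nabla U_i(x),y-x\rangle|\Big(\frac{\gamma d}{16G}-\Big|1-\frac{w_i}{w_i'}\Big|\Big).$$
Therefore
$$\|x(v)-x(v')\|\le\frac{16G}\gamma\max_i\Big|1-\frac{w_i}{w_i'}\Big|. \tag{4.5}$$

Let $\eta>0$ be small and $Q=[2\ln\eta,\,2\ln\eta+n\eta]^r$, where $n$ is the least positive integer with $\eta^2e^{n\eta}\ge GD$. Thus $n=O(\eta^{-1}\ln(1/\eta))$. Divide $Q$ into cells of side $\eta$. For a vertex $v$ of this grid, $O(\ln(1/\eta))$ iterations of $\Pi_v\circ A$ from a fixed starting point give $\tilde x(v)$ within $\eta$ of $x(v)$. Define $z(v)=A\tilde x(v)$ at the vertices, extend $z$ multilinearly to each cell, and put $\hat x(v)=\Pi_v(z(v))$. Only some of these vertex values will be computed.

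By (4.5), $\|z(v)-Ax(v)\|\le C\eta$ on $Q$. Hence $\|\hat x(v)-x(v)\|\le C\eta$ and $\|z(v)-A\hat x(v)\|\le C\eta$. The optimality condition for $\hat x=\hat x(v)$ now gives
$$\langle\overline T(\hat x)+\nabla W_v(\hat x),\hat x-y\rangle\le C\eta,\quad\forall\,y\in K. \tag{4.6}$$

Consider the continuous map $\Theta:Q\to Q$ given by
$$\Theta_i(v)=\ln\max\{\overline h_i(\hat x(v)),\eta^2\}.$$
At a fixed point $v$ of $\Theta$,
$$\nabla W_v(\hat x)=\sum_i\lambda_i\nabla\overline h_i(\hat x),\qquad\lambda_i=\big(\overline h_i(\hat x)e^{-v_i}\big)^{p-1}\in[0,1].$$
If $\lambda_i<1$, then $\overline h_i(\hat x)<\eta^2$, so $\|\hat x-a_i\|\le C\eta$. As $a_i$ minimizes $\overline h_i$ on $K$, this implies $\langle\nabla\overline h_i(\hat x),\hat x-y\rangle\le C\eta$ for all $y\in K$. Adding these inequalities to (4.6), with weights $1-\lambda_i$, yields $\operatorname{gap}(\hat x)\le C\eta$.

It remains to locate a fixed point, which we do by subdivision, as in [4]. On any face of the grid, $\Theta$ is determined by the values of $z$ at the vertices of that face, with no further evaluation of $T$. First compute $z$ at the vertices on the boundary of $Q$. If $\Theta$ has no fixed point on this boundary, then $I-\Theta$ has Brouwer degree one on $Q$.

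Given a box of nonzero degree, cut it as evenly as possible by a grid hyperplane, taking the coordinate directions cyclically and skipping sides of one cell. Compute $z$ at the vertices of the cut. Either the cut contains a fixed point, or one of the two halves has nonzero degree. We end with a fixed point, or with a single cell which contains one and on which $\Theta$ is known.

Every $r$ cuts halve all the sides, up to rounding. Since $r\ge2$, a total of $O(n^{r-1})$ vertices is used. Each costs $O(\ln(1/\eta))$ evaluations of $T$. Taking $\eta=\varepsilon/C$ proves (a).

(b): Let $K=[-1,2]^r$ and
$$h_i(x)=\frac{\|x\|^2-\alpha}{2+x_i},\qquad i=1,\dots,r .$$
By Proposition 2.1, each $h_i$ is strongly quasiconvex with modulus $\frac12$. The terms $-\alpha/(2+x_i)$ together contribute at most $-\frac\alpha{32}I$ to $\nabla^2h$. So we may fix $\alpha>0$ with $\nabla^2h\preceq-C_rI$ on $K$, where $C_r$ is as in Proposition 2.2.

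Let $P$ be the projection onto $[0,1]^r$. Given a $C_r$-Lipschitz map $B:[0,1]^r\to[0,1]^r$, put $F(x)=x-B(Px)$ and $T=F-\nabla h$. Then $T$ is monotone, and it is bounded and Lipschitz with constants independent of $B$. One evaluation of $T$ needs one evaluation of $B$.

If $F(x)\ne0$, the point $y=B(Px)-F(x)/\|F(x)\|$ belongs to $K$. Hence
$$\operatorname{gap}(x)\ge\|F(x)\|\ge\|Px-B(Px)\|,$$
and these inequalities also hold when $F(x)=0$. Thus an $\varepsilon$-stationary point yields an $\varepsilon$-fixed point of $B$, and Proposition 2.2 applies. □

**Remark 4.3.** Unlike Theorem 3.1, part (a) bounds only the information required about $T$. It makes no claim about the cost of the computations with the known functions $h_i$, which include the computation of degrees.

## 5 Conclusions

On a bounded closed convex set, a monotone Lipschitz operator and a smooth strongly quasiconvex function need no compatibility condition for stationary points to exist and to be computed efficiently. The optimal deterministic number of operator evaluations, in high dimension and for small $\varepsilon$, has order $(L/\gamma)\ln^2(1/\varepsilon)$. With $r\ge2$ such functions it becomes $\varepsilon^{1-r}$ up to logarithms. Both lower bounds are attained with quadratic fractional functions. We leave open the case of a nonsmooth $h$, lower bounds for randomized algorithms, and the exact logarithmic factor for $r\ge2$.
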